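# A Broker Need Not Cost Efficiency in Symmetric Bilateral Trade with Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Peng and Shin study a broker who quotes one sample to a buyer and another to a seller. For identically distributed agents, she guarantees $7/24$ of the first-best gains-from-trade (GFT), whereas a single sampled price guarantees $1/2$. We ask whether this loss is necessary. We allow any mechanism that is dominant-strategy truthful, ex-post individually rational, and free of deficit in expectation over the valuations and the samples.

For identical distributions (bounded and absolutely continuous), the loss can be removed and even reversed. With three samples, a deterministic mechanism earns exactly the profit of their broker and exactly half of the first-best GFT. With their two samples, a profitable broker guarantees $32/63>1/2$, although no rank-based mechanism exceeds $1/2$. With $n$ samples, a broker with zero expected profit obtains the same explicit fraction $\rho_n$ on every distribution, where $\rho_3=3/5$, $\rho_4=2/3$ and $\rho_n\to0.8152\ldots$. This raises the known worst-case guarantee of the second-best mechanism for identical distributions from $1/2$ to $0.8152$, against an upper bound of $27/32\approx0.8438$.

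No mechanism in our class guarantees more than $n/(n+1)$ from $n$ samples, so two samples are necessary and sufficient to beat $1/2$. Under stochastic dominance, a sufficiently large constant number of samples gives $0.508$.

## 1 Introduction

Myerson and Satterthwaite [MS83] showed that a buyer and a seller with private valuations cannot, in general, trade efficiently without a subsidy. The simplest response is to post a price. For identically distributed agents, its performance is well understood. The median secures half of the first-best gains-from-trade [McA08], and so does a single sample [BGG20]. No price guarantees more, even if it is chosen with full knowledge of the distribution [KV19].

Hajiaghayi, Peng and Shin [HPS26] add a broker who holds one sample from each agent's distribution. In the symmetric setting, she quotes the higher sample to the buyer and the lower one to the seller. Her expected profit is

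$$\mathrm{Pro}_0=\frac12\int_0^\infty F(t)^2(1-F(t))^2\,dt,$$

and the efficiency guarantee falls from $1/2$ to $7/24$. They attribute the difference to the presence of the broker, and note that randomization interpolates between the two outcomes.

A broker, however, can do something that a price cannot: she can use her margin on some trades to pay for others. We therefore ask: *must a broker with a few samples reduce efficiency at all, and how much can she add?*

Table 1 gives our answer for symmetric agents. All mechanisms in it are dominant-strategy truthful and ex-post individually rational. They also *break even*, meaning that their profit is nonnegative on every distribution, in expectation over valuations and samples.

| Samples | Fraction of first-best GFT | Profit | Source | Upper bound for all break-even mechanisms |
|---|---|---|---|---|
| 1 | $=1/2$ | $0$ | [BGG20] | $1/2$ |
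| 2 | $\ge7/24$ | $\mathrm{Pro}_0$ | [HPS26] | $2/3$ |
| 2 | $\ge32/63$ | $\ge\mathrm{Pro}_0/160$ | Theorem 4.7 | $2/3$ |
| 3 | $=1/2$ | $\mathrm{Pro}_0$ | Theorem 4.2 | $3/4$ |
| 3 | $=3/5$ | $0$ | Theorem 4.4 | $3/4$ |
| 4 | $=2/3$ | $0$ | Theorem 4.4 | $4/5$ |
| $n\to\infty$ | $\to0.8152\ldots$ | $0$ | Theorem 4.4 | $27/32$ |

*Table 1: The symmetric setting. The last column is Theorem 4.8; the bound $27/32$ is from [MS83].*

Thus a broker with three samples has a better guarantee than any fully informed posted price. The main idea is that expected gains and payments are linear in the agents' interim trade probabilities. We take the interim probabilities of the single-sample price and multiply them by a common factor. The gains grow by that factor, and the expected profit stays zero. The work is to realize the scaled probabilities by a truthful mechanism with finitely many samples, which we do for factors approaching $1.63$.

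We also find the exact trade-off between profit and efficiency for rank-based mechanisms with two or three samples. Finally, we pass $1/2$ under stochastic dominance, using a constant number of samples.

Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 contains the results. Some proofs appear in the appendices.

## 2 Related Work

Dominant-strategy mechanisms whose payments balance at every profile are essentially posted prices [HR87]. For symmetric agents, the best price guarantees $(2+\sqrt2)/4\approx0.8536$ of the first-best welfare, and one sample guarantees $3/4$ [KPV22]. Impossibility results for a single sample appear in [DFL+21, LRW23], and the latter shows that randomized pricing cannot improve on $3/4$. Our upper bound covers any number of samples and mechanisms that balance the budget only in expectation.

Weaker budget constraints are known to help. Bernasconi et al. [BCCF24] let an online learner move money between rounds. Babaioff, Nisan and Shaulker [BNS26] give distributions on which randomized dominant-strategy mechanisms without deficits far outperform posted prices. A fully informed broker who maximizes profit, on the other hand, can destroy almost all gains [HHPS25].

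For arbitrary independent distributions, the second-best mechanism guarantees exactly $1/2$ of the first-best GFT [LQRW26] and about $0.8883$ of the first-best welfare [LQW26]. For identical distributions without further assumptions, we know of no earlier GFT guarantee above $1/2$. Shi, Liu and Wan [SLW26] learn nearly second-best mechanisms under regularity assumptions. Their sample bounds for multiplicative approximation depend on the instance, while ours do not.

We borrow two techniques. Drawing all values first and assigning roles afterwards is used in [BGG20]. Obtaining a monotone matrix with given marginals by minimizing a sum of squares comes from [GKRS91], and underlies the equivalence of Bayesian and dominant-strategy implementation in [GGK+13]. Our matrices must also vanish on a triangle, which needs an additional argument.

## 3 Model

**Bilateral trade with a broker.** The buyer's valuation $v\sim F$ and the seller's valuation $c\sim G$ are independent. As in [HPS26], all distributions are bounded, absolutely continuous and supported on nonnegative reals. The broker does not know them, but sees a vector $z$ of independent samples. A mechanism specifies a trade probability $x(v,c;z)$, a payment $p_b$ by the buyer and a payment $p_s$ to the seller.

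**Desiderata.** For every $z$, we require dominant-strategy incentive compatibility and ex-post individual rationality. By Myerson's lemma [Mye81], $x$ must then be nondecreasing in $v$ and nonincreasing in $c$. The most profitable payments that implement such a rule are

$$p_b=v\,x(v,c;z)-\int_0^v x(t,c;z)\,dt,\qquad p_s=c\,x(v,c;z)+\int_c^\infty x(v,t;z)\,dt. \tag{1}$$

From now on, a *mechanism* is a measurable monotone rule with these payments.

**Metrics and benchmarks.** All expectations include the samples. Let

$$\mathrm{GFT}=\mathbb E[(v-c)x],\qquad \mathrm{SW}=\mathbb E[c]+\mathrm{GFT},\qquad \mathrm{Pro}=\mathbb E[p_b-p_s].$$

The first-best benchmarks are $\mathrm{FB}=\mathbb E[(v-c)^+]=\int_0^\infty G(1-F)\,dt$ and $\mathrm{FBW}=\mathbb E[c]+\mathrm{FB}$.

A mechanism *breaks even* if $\mathrm{Pro}\ge0$ on every instance of the setting considered. It may lose money on particular valuations or samples. The *second best* $\mathrm{SB}$ is the supremum of GFT over Bayesian incentive-compatible, interim individually rational mechanisms that know the instance and have nonnegative expected profit.

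**Distribution types.** In the *symmetric setting*, $F=G$ and $n\ge1$ is the total number of samples. The model of [HPS26] is $n=2$. In the *stochastic dominance setting*, $F(t)\le G(t)$ for all $t$, and the broker has samples from each distribution.

## 4 Main Results

We begin with a lemma for symmetric agents. Put $N=n+2$, and sort the two reports and the $n$ samples as $w_1\le\dots\le w_N$. In a tie, the seller ranks lowest and the buyer highest.

A *rank mechanism* is a matrix $(x_{ij})\in[0,1]^{N\times N}$ that is nondecreasing in $i$, nonincreasing in $j$, and zero for $i\le j$. It trades with probability $x_{ij}$ when the buyer has rank $i$ and the seller has rank $j$. This rule is monotone in the reports. Write $R_i$ and $C_j$ for the row and column sums, and let

$$\Delta_k=\mathbb E[w_{k+1}-w_k]=\binom Nk\int_0^\infty F^k(1-F)^{N-k}\,dt .$$

**Lemma 4.1.** *In the symmetric setting, a rank mechanism has*

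$$\mathrm{GFT}=\sum_{k=1}^{N-1}\frac{\gamma_k\Delta_k}{N(N-1)},\qquad \mathrm{Pro}=\sum_{k=1}^{N-1}\frac{\pi_k\Delta_k}{N(N-1)},$$

*where*

$$\gamma_k=\sum_{l\le k}(C_l-R_l),\qquad \pi_k=\gamma_k-(N-k)R_{k+1}-kC_k .$$

*Replacing $\gamma_k$ by $k(N-k)$ in the first formula gives $\mathrm{FB}$.*

*Proof.* Given the sorted values, the ranks $(i,j)$ are uniform over the $N(N-1)$ ordered pairs. We sum over these pairs. The gap $(w_k,w_{k+1})$ contributes to the gain when $j\le k<i$, and $\sum_{j\le k<i}x_{ij}=\gamma_k$. This gives GFT and FB.

By (1), the profit is the gain minus the two integrals. A buyer of rank $i>k$ who lowers his report into the $k$th gap gets rank $k+1$. He can then trade only with a seller of rank $j\le k$, whose rank is unchanged. So this gap has total weight $(N-k)R_{k+1}$ in the buyer's integral. In the same way, it has weight $kC_k$ in the seller's. ∎

### 4.1 Symmetric Setting

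One extra sample lets the broker of [HPS26] keep her whole profit while matching the efficiency of a sampled price.

**Theorem 4.2.** *In the symmetric setting with three samples, trade if and only if at least two samples lie in $[c,v]$. This mechanism never loses money, and on every $F$ it has $\mathrm{GFT}=\frac12\mathrm{FB}$ and $\mathrm{Pro}=\mathrm{Pro}_0$.*

*Proof.* Every trade has the median sample in $[c,v]$. So the buyer's threshold is at least that sample and the seller's is at most that sample, which rules out a loss.

The nonzero entries of the matrix are $x_{51}=x_{52}=x_{41}=1$. Thus $\gamma=(2,3,3,2)$, which is half of $(4,6,6,4)$, and $\pi=(0,1,1,0)$. By Lemma 4.1, $\mathrm{GFT}=\frac12\mathrm{FB}$ and $\mathrm{Pro}=(\Delta_2+\Delta_3)/20=\mathrm{Pro}_0$. ∎

We next let the broker spend her profit. Posting a uniformly chosen sample as the price is the rank mechanism $x_{ij}=(i-j-1)^+/n$. Its row sums are $\binom{i-1}2/n$ and its column sums are $\binom{N-j}2/n$. We will replace the denominator $n$ by

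$$L_n=\max_{\sigma\in\{2,\dots,n+2\}}\left[n+1-\frac\sigma2-\frac{\binom{n+2-\sigma}{3}}{\lfloor\sigma^2/4\rfloor}\right]. \tag{2}$$

**Lemma 4.3.** *For every $n\ge1$, some rank mechanism has $R_i=\binom{i-1}2/L_n$ and $C_j=\binom{N-j}2/L_n$ for all $i,j$.*

*Proof.* Write $L=L_n$. Taking $\sigma=N$ shows that $L\ge n/2$.

*Step 1: a matrix with the right sums.* Let $D(a,b)=\binom N3-\binom{N-a}3-\binom{N-b}3$. For $a+b\le N$, count the triples in $\{1,\dots,N\}$ that meet both the top $a$ and the bottom $b$ elements. This gives

$$D(a,b)=ab\left(n+1-\frac{a+b}2\right)-\binom{N-a-b}3. \tag{3}$$

Hence $D(a,b)\le Lab$ when $a+b\le N$. The inequality extends to all $0\le a,b\le N$ by induction on $a$, because for $a+b>N$,

$$D(a,b)-D(a-1,b)=\binom{N-a}2\le\frac{bn}2\le bL .$$

Both prescribed marginals have total $T=\binom N3/L$. Since they are monotone, every set $A$ of rows and set $B$ of columns satisfy

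$$\sum_{i\in A}R_i+\sum_{j\in B}C_j-T\le\frac{D(|A|,|B|)}L\le|A||B|. \tag{4}$$

These are the cut conditions of the network that joins each row to each column by an edge of capacity one. By max-flow min-cut, some $y\in[0,1]^{N\times N}$ has the prescribed sums.

*Step 2: splitting into blocks.* Let $\sigma$ attain (2), and fix $a=\lfloor\sigma/2\rfloor$ and $b=\lceil\sigma/2\rceil$. Then (4) is an equality for $A=\{i>N-a\}$ and $B=\{j\le b\}$. Its left side is the mass of $y$ on $A\times B$ minus its mass on $A^c\times B^c$. So $y=1$ on $A\times B$ and $y=0$ on $A^c\times B^c$. All cells of $A\times B$ have $i>j$.

The two remaining blocks can be modified separately. The reflection $(i,j)\mapsto(N+1-j,N+1-i)$ exchanges them, along with the roles of $a$ and $b$. It therefore suffices to treat $W=A^c\times B$. This block has row sums $R_i$ and column sums $S_j=C_j-a$. Since $L\le N-1-\sigma/2<N-\max(a,b)$,

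$$S_j-S_{j+1}=\frac{N-j-1}{L}>1\qquad(j<b). \tag{5}$$

*Step 3: clearing the cells with $i\le j$.* Among $[0,1]$-matrices on $W$ with these sums, choose one with the least mass on such cells. Suppose that this mass is positive, and take $y_{ij}>0$ with $i\le j$ and $j$ minimal. Since $L\ge n/2$, we have $R_i\le i-1$. So some $j'<i$ has $y_{ij'}<1$.

By the minimality of $j$, column $j'$ has mass at most $j-j'$ in rows $1,\dots,j$. By (5), $S_{j'}-S_j>j-j'$. Hence some $i'>j$ has $y_{i'j'}>y_{i'j}$. Decrease $y_{ij}$ and $y_{i'j'}$ slightly, and increase $y_{ij'}$ and $y_{i'j}$ by the same amount. This preserves all sums and reduces the mass in question, a contradiction.

*Step 4: monotonicity.* Among $[0,1]$-matrices on $W$ with the right sums that vanish for $i\le j$, minimize $\sum y_{ij}^2$. The minimizer has no *crossing*, that is, no rows $i,i'>\max(j,j')$ with $y_{ij}<y_{ij'}$ and $y_{i'j}>y_{i'j'}$. Otherwise, moving both pairs slightly closer together would preserve the sums and lower the objective.

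Suppose that $y_{ij}<y_{i,j+1}$, which forces $i>j+1$. By (5) and $y_{j+1,j}\le1$, some $i'>j+1$ has $y_{i'j}>y_{i',j+1}$. This is a crossing. So every row is nonincreasing.

Suppose next that $y_{ij}>y_{i+1,j}$, which forces $j<i$. As there is no crossing, row $i$ is at least row $i+1$ in every column $j'<i$ of $W$. If $i>b$, this contradicts $R_{i+1}\ge R_i$. If $i\le b$, it gives $R_{i+1}-R_i<y_{i+1,i}$. But row $i+1$ is nonincreasing, so

$$y_{i+1,i}\le\frac{R_{i+1}}i=\frac{i-1}{2L}\le\frac{i-1}L=R_{i+1}-R_i ,$$

again a contradiction.

Both blocks are now monotone. Together with the block of ones and the block of zeros, they form a rank mechanism. ∎

Let $a_*=2\sin(\pi/18)$, the root of $a^3-3a+1$ in $(0,1)$, and put

$$\rho_*=\frac{a_*}{(1-a_*)^2}=0.8152\ldots$$

**Theorem 4.4.** *In the symmetric setting with $n$ samples, there is a rank mechanism that on every $F$ has*

$$\mathrm{Pro}=0\qquad\text{and}\qquad\mathrm{GFT}=\rho_n\,\mathrm{FB},\quad\text{where }\rho_n=\frac n{2L_n}.$$

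*Moreover, $1/\rho_n\le1/\rho_*+2/n$ and $\rho_n\to\rho_*$.*

*Proof.* Use the mechanism of Lemma 4.3. By (3), $\gamma_k=D(N-k,k)/L_n=\rho_nk(N-k)$. Therefore

$$\pi_k=\frac{k(N-k)}{2L_n}\bigl[n-(k-1)-(N-k-1)\bigr]=0,$$

and Lemma 4.1 gives both identities.

For the limit, let $f(a)=2-2a-(1-2a)^3/(3a^2)$ on $(0,\frac12]$. Since $f'(a)=2(a^3-3a+1)/(3a^3)$, its maximum is $f(a_*)=1/\rho_*$. For $\sigma=2an\le n$, the inequality $\binom{n+2-\sigma}3\ge(n-\sigma)^3/6$ bounds the bracket in (2) by $1+\frac n2f(a)$. For $\sigma>n$, the bracket is at most $1+\frac n2$. Hence $L_n\le1+n/(2\rho_*)$. Taking $\sigma=\lceil2a_*n\rceil$ gives $L_n\ge(1-o(1))\,n/(2\rho_*)$. ∎

For $n=1,\dots,7$, the values of $\rho_n$ are $\frac12,\frac12,\frac35,\frac23,\frac23,\frac9{13},\frac{63}{88}$. For three samples, one can take the nonzero entries to be

$$x_{51}=x_{52}=x_{41}=1,\qquad x_{53}=x_{31}=\tfrac25,\qquad x_{42}=\tfrac15 .$$

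**Corollary 4.5.** *Every symmetric instance has $\mathrm{SB}\ge\rho_*\mathrm{FB}$. In addition, the mechanism of Theorem 4.4 has $\mathrm{SW}\ge\frac{1+\rho_n}2\mathrm{FBW}$.*

*Proof.* A designer who knows $F$ can generate any number of samples herself, which gives the first claim. The second follows from $\mathrm{FB}=\int F(1-F)\le\int(1-F)=\mathbb E[c]$. ∎

With seven samples, the welfare guarantee is $151/176>0.857$, which exceeds that of the best fully informed price. As $n$ grows, it tends to $0.9076\ldots$.

We now consider profit and efficiency together. For $\rho,\kappa\ge0$, say that a mechanism *achieves* $(\rho,\kappa)$ if $\mathrm{GFT}\ge\rho\,\mathrm{FB}$ and $\mathrm{Pro}\ge\kappa\,\mathrm{Pro}_0$ on every symmetric instance.

**Theorem 4.6.** *Some rank mechanism with two samples achieves $(\rho,\kappa)$ if and only if $\kappa\le1$ and $\rho\le\frac12-\frac{5\kappa}{24}$. With three samples, the condition is $\kappa\le1$ and $\rho\le\frac35-\frac\kappa{10}$.*

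The proof is in Appendix B.1. In particular, the interpolation suggested in [HPS26] is optimal among rank mechanisms with two samples. It is not optimal in general, because two samples also provide a unit of length.

Given samples $z_1<z_2$, rescale the reports affinely so that $z_1=0$ and $z_2=1$. In these coordinates, define

$$x(v,c)=\begin{cases}
1 & c\le0,\ v\ge1,\\[2pt]
\frac19+\frac{1-c}3+\frac59\left(1-v^{-2}\right) & 0<c\le1\le v,\\[2pt]
\frac19+\frac v3+\frac59\left(1-(1-c)^{-2}\right) & c\le0\le v<1,\\[2pt]
0&\text{otherwise.}
\end{cases} \tag{6}$$

This rule is monotone and takes values in $[0,1]$. If the samples coincide, there is no trade.

**Theorem 4.7.** *In the symmetric setting with two samples, the mechanism (6) has $\mathrm{GFT}\ge\frac{32}{63}\mathrm{FB}$ and $\mathrm{Pro}\ge\frac1{160}\mathrm{Pro}_0$ on every $F$.*

*Proof.* Condition on $w_1$ and $w_4$, and rescale so that they are $0$ and $1$. Put

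$$X=w_3,\quad Y=1-w_2,\quad b=w_3-w_2,\quad s=X+Y=1+b,\quad P=XY .$$

Summed over the twelve assignments of ranks, the first-best gain is $3+b$. The mechanism trades only in the assignments $(4,1)$, $(4,2)$ and $(3,1)$. Its total gain is

$$\begin{aligned}\Gamma&=1+Y\left(\frac19+\frac b{3X}+\frac59(1-X^2)\right)+X\left(\frac19+\frac b{3Y}+\frac59(1-Y^2)\right)\\&\ge1+\frac s9+\frac{2b}3+\frac59s(1-P),\end{aligned}$$

where we used $X/Y+Y/X\ge2$. Since $(1-2w_2)(1-2w_3)=1+2b-4P$, this rearranges to

$$63\Gamma-32(3+b)\ge9(1-2w_2)(1-2w_3)+34b(1-P)+P(1-b).$$

The last two terms are nonnegative. Given the extremes, the two middle values, taken in random order, are independent and identically distributed. So the conditional expectation of the first term is a square. Undoing the rescaling and averaging over $w_1,w_4$ proves the bound on GFT.

In Appendix B.2, we show that the total profit over the twelve assignments is at least $b/160$. Since $\mathrm{Pro}_0=\Delta_2/12$, the bound on profit follows. ∎

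Our upper bounds hold for all break-even mechanisms, whether or not they are based on ranks.

**Theorem 4.8.** *Consider any mechanism with $n\ge1$ samples that breaks even in the symmetric setting. For every $\epsilon>0$, there is a distribution $F$ on which*

$$\mathrm{GFT}\le\left(\frac n{n+1}+\epsilon\right)\mathrm{FB}\qquad\text{and}\qquad\mathrm{SW}\le\left(\frac{2n+1}{2n+2}+\epsilon\right)\mathrm{FBW}.$$

*On the uniform distribution on $[0,1]$, it has $\mathrm{GFT}\le\frac{27}{32}\mathrm{FB}$.*

The proof is in Appendix B.3. It finds an instance on which the broker can almost never afford a seller whose valuation exceeds every sample. For $n=1$, the theorem shows that posting the sample is optimal for both objectives.

### 4.2 Stochastic Dominance Setting

Symmetric instances satisfy stochastic dominance, so posted prices are again limited to $1/2$. A broker with constantly many samples passes this limit as well.

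**Theorem 4.9.** *There are an absolute constant $m$ and a mechanism with $m$ samples from each distribution such that, whenever $F$ stochastically dominates $G$, we have $\mathrm{Pro}\ge0$ and $\mathrm{GFT}\ge0.508\,\mathrm{FB}$.*

The mechanism mixes a posted price with the matrix of Lemma 4.3, applied to each agent's rank among his own samples. The proof is in Appendix B.4.

## 5 Concluding Remarks

In the symmetric setting, a break-even broker beats the fixed-price guarantee exactly when she has at least two samples, or three if she uses a rank mechanism. We have not determined the optimal guarantee over all mechanisms for any $n\ge2$. The constants $32/63$ and $0.508$ establish strict separations, and we do not expect them to be tight. It also remains open where the worst-case ratio $\mathrm{SB}/\mathrm{FB}$ for symmetric agents lies in $[\rho_*,27/32]$, and whether one sample per agent can beat $1/2$ under stochastic dominance.

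## A Preliminaries for Upper-Bound Proofs

Fix a mechanism with $n$ samples that breaks even in the symmetric setting. Let $U_\ell$ be the uniform distribution on $[\ell,2\ell]$. For a distribution $H$, let $r_H(t)$ be the expected payment of a buyer with valuation $t$ when the seller's valuation and all samples are drawn from $H$.

**Lemma A.1.** *The function $r_H$ is nonnegative and nondecreasing, and $\sum_{k\ge0}r_H(2^kt)/(2^kt)\le2$ for every $t>0$.*

*Proof.* Let $\xi$ be the buyer's interim trade probability, which is nondecreasing. By (1), $r_H(t)=\int_0^t(\xi(t)-\xi(u))\,du$. This is nonnegative, nondecreasing, and at most $\int_{[0,t]}u\,d\xi(u)$, where the Stieltjes measure $d\xi$ has mass at most one. Finally, for each $u$, the sum of $u/(2^kt)$ over those $k$ with $2^kt\ge u$ is at most $2$. ∎

**Lemma A.2.** *Suppose that $H$ is supported on $[0,\delta]$, that $y\ge\delta$, and that $\sqrt{\delta/\ell}\le1/(2N)$. Then*

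$$y\cdot\mathbb E_{v\sim U_\ell,\,z\sim H^n}[x(v,y;z)]\le r_H(2\ell)+4N\sqrt{\delta\ell}.$$

*Proof.* Let $\theta=\sqrt{\delta/\ell}$ and $F=(1-\theta)H+\theta U_\ell$. The profit at any profile is at most $v$. So profiles where $v$ comes from $H$ contribute at most $\delta$. Profiles where $v$ and some other draw come from $U_\ell$ contribute at most $(n+1)\theta^2\cdot2\ell=2(n+1)\delta$.

In the remaining event, only $v$ comes from $U_\ell$. Its probability is $\theta(1-\theta)^{n+1}\ge\theta/2$. Since $\mathrm{Pro}\ge0$, the expected profit given this event is at least $-2(2n+3)\delta/\theta\ge-4N\sqrt{\delta\ell}$.

Given this event, the buyer pays at most $r_H(2\ell)$ in expectation. Also $c\le y$, so (1) and monotonicity give $p_s\ge y\,x(v,y;z)$. The claim follows. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 4.6

For sufficiency with two samples, mix the sampled price with the mechanism of [HPS26], which achieves $(7/24,1)$. With three samples, mix the mechanisms of Theorems 4.2 and 4.4.

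For necessity, let $F$ put mass $u$ near $0$ and mass $1-u$ near $1$, as in the upper bounds of [HPS26]. In the limit, $\Delta_k=\binom Nku^k(1-u)^{N-k}$. Lemma 4.1 then gives

$$\rho\le\sum_{k=1}^{N-1}\frac{\gamma_k}{k(N-k)}\binom n{k-1}u^{k-1}(1-u)^{n+1-k}. \tag{7}$$

We have $\pi_1=-(N-1)x_{21}$, and $\Delta_1$ dominates as $u\to0$. Hence $x_{21}=0$, and likewise $x_{N,N-1}=0$. Reflecting the matrix as in Lemma 4.3 reverses $\gamma$ and $\pi$, which amounts to reflecting $F$. By averaging, we may therefore assume that the matrix equals its reflection. For both $n=2$ and $n=3$, it follows that $\mathrm{Pro}=\pi_2\mathrm{Pro}_0$, so $\kappa\le\pi_2$.

For $n=2$, put $e=x_{41}$, $\alpha=x_{42}=x_{31}$ and $\eta=x_{32}$. Then

$$\gamma_1=e+\alpha,\qquad\gamma_2=e+2\alpha+\eta,\qquad\pi_2=e-2\alpha-3\eta\le1.$$

At $u=\frac12$, (7) reads $24\rho\le4\gamma_1+3\gamma_2$. Thus $24\rho+5\kappa\le12e-12\eta\le12$.

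For $n=3$, put $e=x_{51}$, $\alpha=x_{52}=x_{41}$, $\beta=x_{53}=x_{31}$, $\tau=x_{42}$ and $\eta=x_{43}=x_{32}$. Then

$$\gamma_1=e+\alpha+\beta,\qquad\gamma_2=e+2\alpha+\beta+\tau+\eta,\qquad\pi_2=e-2\beta-\tau-4\eta\le1.$$

Taking $u\to0$ and $u=\frac12$ in (7) gives $2\rho\le\gamma_1/2$ and $8\rho\le\gamma_1/2+\gamma_2$. Thus $10\rho+\kappa\le\gamma_1+\gamma_2+\pi_2=3e+3\alpha-3\eta\le6$. ∎

### B.2 Proof of the Profit Bound in Theorem 4.7

In the coordinates of (6), the payments (1) give

$$p_b-p_s=\begin{cases}-\frac23+\frac59\left(v^{-2}+(1-c)^{-2}\right)& c\le0,\ v\ge1,\\[2pt] \frac16(1-c)^2+\frac59\left(1-v^{-1}\right)^2&0<c\le1\le v.\end{cases}$$

The third case of (6) follows from the second by the substitution $(v,c)\mapsto(1-c,1-v)$. To return to the original units, multiply by the distance between the samples. This distance is $b$, $X$ and $Y$ in the assignments $(4,1)$, $(4,2)$ and $(3,1)$, respectively. So the total profit $\Pi$ satisfies

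$$9\Pi=-6b+\sum_{t=X,Y}\left[5t(1-t)^2+\frac{5b^3}{t^2}+\frac{3b^2}{2t}\right].$$

Let $y=P/b$. Since $P-b=(1-X)(1-Y)\ge0$ and $P\le s^2/4$, we have $1\le y\le s^2/(4b)$. Writing the sum in terms of $s$ and $P$ gives

$$\Phi(b,y):=\frac{9\Pi}b=5b(1+b)+(5-15b)y+\frac{5(1+b)^2}{y^2}+\frac{3-17b}{2y}-6 .$$

We must show that $\Phi\ge9/160$.

*Case $b\le1/5$.* For all such $b$ and all $y\ge1$,

$$\partial_b\Phi=5+10b-15y+\frac{10(1+b)}{y^2}-\frac{17}{2y}\le-8+\frac{7}{2y}<0 .$$

By the AM–GM inequality,

$$\Phi(b,y)\ge\Phi(\tfrac15,y)\ge2y+\frac{7.2}{y^2}-5\ge3\sqrt[3]{7.2}-5>\frac12 .$$

*Case $b\ge1/5$.* Here $1\le y\le s^2/(4b)\le9/5$ and $s\ge6/5$. Hence

$$y^3\partial_y\Phi=(5-15b)y^3-10s^2+\frac{(17b-3)y}2\le2\left(\frac95\right)^3-\frac{63}8s^2-\frac32<0 .$$

So $\Phi$ is smallest at $y=s^2/(4b)$. At that point,

$$\begin{aligned}4bs^2\Phi&=5-19b-34b^2+150b^3+5b^4+5b^5\\&=\left(b-\tfrac3{10}\right)^2(150b+56)+\tfrac{11}{10}b-\tfrac1{25}+5b^4+5b^5\ \ge\ \tfrac9{10}b .\end{aligned}$$

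As $s\le2$, this gives $\Phi\ge9/160$. ∎

### B.3 Proof of Theorem 4.8

*Choosing the scales.* Fix a large integer $m$. Let $k_1,\dots,k_m$ be independent, with $k_j$ uniform on $\{K_j+1,\dots,2K_j\}$, for large integers $K_j$ chosen below. Set $\ell_1=1$, $\ell_{j+1}=2^{k_j}\ell_j$ and $\ell=\ell_{m+1}$. Let $H_j$ be the uniform mixture of $U_{\ell_1},\dots,U_{\ell_j}$. For $2\le j\le m$, define

$$e_j=\mathbb E_{v\sim U_\ell,\,z\sim H_{j-1}^n}[x(v,\ell_j;z)].$$

Lemma A.2, with $\delta=2\ell_{j-1}$ and $y=\ell_j$, gives

$$e_j\le4^{K_j+\dots+K_m}\left(\frac{r_{H_{j-1}}(2\ell)}{\ell}+4N\,2^{-K_{j-1}/2}\right).$$

Condition on all exponents except $k_{j-1}$. Then $H_{j-1}$ is fixed, while $\ell$ is uniform over $K_{j-1}$ consecutive powers of two. By Lemma A.1, the first term in parentheses has mean at most $4/K_{j-1}$.

Given any $K_m$, we can therefore choose $K_{m-1},\dots,K_1$, in this order, so that each $e_j$ has mean at most $1/m^2$. Some outcome of the exponents then has $\sum_je_j\le1/m$. Fix it.

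*Bounding trade with a high buyer.* Draw $v$ from $U_\ell$, and draw $c$ and the samples from $H_m$. The seller comes from a strictly higher component than every sample with probability

$$\frac1m\sum_{j=1}^m\left(\frac{j-1}m\right)^n\ge\frac1{n+1}-\frac1m .$$

Given this event and the seller's component $j$, the samples have law $H_{j-1}^n$ and $c\ge\ell_j$. So the trade probability is at most $e_j\le1/m$. Since $v$ is independent of the event, has mean $3\ell/2$ and is at most $2\ell$,

$$\mathbb E[vx]\le\frac{3\ell}2\left(\frac n{n+1}+\frac3m\right).$$

*The instance.* Let $\theta=\sqrt{\ell_m/\ell}\le2^{-K_m/2}$ and $F=(1-\theta)H_m+\theta U_\ell$. Splitting into the three events of Lemma A.2 gives

$$\mathrm{GFT}\le\frac{3\theta\ell}2\left(\frac n{n+1}+\frac3m\right)+2N\theta^2\ell .$$

On the other hand,

$$\theta(1-\theta)\left(\frac{3\ell}2-2\theta^2\ell\right)\le\mathrm{FB}\le\mathbb E[c]\le\frac{3\theta\ell}2+2\theta^2\ell .$$

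Taking $m$ and $K_m$ large proves the first two claims.

*The uniform distribution.* This is the example of [MS83]. By (1), $\mathrm{Pro}\le\mathbb E[(2v-2c-1)x]$. Therefore

$$\mathrm{GFT}\le\mathrm{GFT}+\tfrac12\mathrm{Pro}\le2\,\mathbb E\left[(v-c-\tfrac14)^+\right]=\tfrac9{64},$$

while $\mathrm{FB}=\frac16$. ∎

### B.4 Proof of Theorem 4.9

Take $m=n+1$ samples from each distribution. For a threshold $t$, write $g=G(t)$, $\varphi=1-F(t)$ and $\sigma=g+\varphi$. Then $\mathrm{FB}=\int g\varphi\,dt$, and stochastic dominance gives $1\le\sigma\le2$.

*The first mechanism.* Let $i-1$ be the number of $F$-samples below $v$, and let $j-1$ be the number of $G$-samples below $c$. Trade with the probability $x_{ij}$ of Lemma 4.3. This rule is monotone, and $i,j$ are independent and uniform on $\{1,\dots,N\}$.

Given $v$, the variable $i-1$ is binomial with parameters $n+1$ and $F(v)$. So the buyer's interim trade probability is $\mathbb E[R_i\mid v]/N=\rho'F(v)^2$, where $\rho'=\frac{n+1}{n+2}\rho_n\le1$. Similarly, the seller's is $\rho'(1-G(c))^2$. By (1),

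$$\mathrm{Pro}=2\rho'\int_0^1\left(F^{-1}(u)-G^{-1}(u)\right)u(1-u)\,du\ge0 .$$

Moreover,

$$\mathrm{GFT}=\frac{\rho'}3\int\left[1-(1-\varphi)^3-(1-g)^3\right]dt\ge\rho'\int(2-\sigma)\,g\varphi\,dt, \tag{8}$$

because the bracket equals $3g\varphi(2-\sigma)+(\sigma-1)^3$.

*The second mechanism.* A price $p$ posted to both agents has zero profit and gains

$$\int G(\min(p,t))\,\bigl(1-F(\max(p,t))\bigr)\,dt.$$

Fix $t$ with $g\varphi>0$. Let $h=(F(p)+G(p))/2$ and $\eta=(1-\varphi+g)/2$. By dominance and monotonicity of $F$ and $G$, the integrand is at least $q(h)\,g\varphi$, where

$$q(h)=\begin{cases}\max(h,\,2h-1+\varphi)/g&h\le\eta,\\ \max(1-h,\,1-2h+g)/\varphi&h\ge\eta.\end{cases}$$

Since $g\ge\eta$ and $\varphi\ge1-\eta$, both branches equal $1$ at $\eta$. For the same reason, $q$ takes values in $[0,1]$ and is $8$-Lipschitz on $[\frac14,\frac34]$. We claim that

$$Q:=\frac{q(1/3)+q(2/3)}2\ge\max\left(\frac12,\ \frac16+\frac\sigma4\right). \tag{9}$$

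By symmetry, assume that $g\ge\varphi$. If $g-\varphi\ge\frac13$, then $\eta\ge\frac23$ and $Q\ge\max(\frac12,\frac13+\frac\varphi2)$. The average of these two numbers is $\frac16+\frac{1+\varphi}4\ge\frac16+\frac\sigma4$, so (9) holds.

Otherwise, $2Q=M(\varphi)/g+M(g)/\varphi$, where $M(u)=\max(\frac13,u-\frac13)\ge u/2$. Thus $Q\ge\frac12$, which settles the case $\sigma\le\frac43$. We also have

$$Q\ge\frac{g^2+\varphi^2-\sigma/3}{2g\varphi}\ge1-\frac2{3\sigma}.$$

The last expression is concave and agrees with $\frac16+\frac\sigma4$ at $\sigma=\frac43$ and $\sigma=2$. This proves (9).

The second mechanism chooses $h_0\in\{\frac13,\frac23\}$ uniformly and posts the empirical $h_0$-quantile of the $2m$ pooled samples. Each empirical distribution function has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ [Mas90]. Hence $h\to h_0$ in probability, uniformly over instances. By the properties of $q$, the gains are at least $\int(Q-o(1))\,g\varphi\,dt$, where the $o(1)$ term depends only on $m$.

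*The mixture.* Run the first mechanism with probability $\frac15$ and the second with probability $\frac45$. The profit is nonnegative. The function

$$\frac{\rho'}5(2-\sigma)+\frac45\max\left(\frac12,\frac16+\frac\sigma4\right)$$

is minimized at $\sigma=\frac43$. So (8) and (9) give

$$\mathrm{GFT}\ge\left(\frac25+\frac{2\rho'}{15}-o(1)\right)\mathrm{FB}.$$

As $m$ grows, the coefficient tends to $\frac25+\frac{2\rho_*}{15}>0.5086$. A sufficiently large $m$ completes the proof. ∎
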